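# Multiscale point-based value iteration: A superlinear error bound for low-dimensional belief sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents *Multiscale PBVI*, a variant of point-based value iteration for finite discounted POMDPs. The classical error bound is linear in the density $\epsilon_B$ of the belief set $B$. Suppose that beliefs lie in a $d$-dimensional affine space and that $B$ has the packing numbers of a $k$-dimensional set. We show that $O(\epsilon_B^{-k})$ additional backups per iteration replace $\epsilon_B\le 1/2$ by $\epsilon_B^{\rho}$, for an explicit $\rho>1$, and that $B$ only has to be dense on average along an optimal policy. If the beliefs reachable within the horizon are themselves $k$-dimensional, $N$ vectors give error $O(N^{-\rho/k}/(1-\gamma)^2)$. For long horizons and large $N$, this is worst-case optimal in both $N$ and $\gamma$ among controllers with $N$ nodes per step. Constants depend on $k$, $d$, the packing constant and the reward range. Non-integer $k$ costs a logarithmic factor.

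## 1 Introduction

Point-based value iteration (PBVI) [Pineau *et al.*, 2003] plans in a partially observable Markov decision process (POMDP) by keeping one $\alpha$-vector for each member of a finite belief set $B$. If every relevant belief is within $L_1$ distance $\epsilon_B$ of $B$, its error at any horizon is at most

$$\frac{(R_{\max}-R_{\min})\,\epsilon_B}{(1-\gamma)^2}. \tag{1}$$

There are two established ways to estimate the number of vectors needed for accuracy $\varepsilon$. The first counts beliefs. If the reachable beliefs form a $k$-dimensional set, then (1) and the covering-number bounds that followed it [Hsu *et al.*, 2007] call for about $\varepsilon^{-k}$ points. The second uses convexity. In $d$ dimensions, a Lipschitz convex function can be approximated by about $\varepsilon^{-d/2}$ hyperplanes [Dudley, 1974].

These estimates leave three questions for a planner. Can both kinds of structure be used at once? Must the reachable beliefs be covered before planning starts? Do the errors of successive iterations really accumulate, as the factor $(1-\gamma)^{-2}$ suggests?

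We answer them with *Multiscale PBVI*, which adds ordinary point backups in a sequence of shrinking neighborhoods of $B$. Its guarantees involve an exponent $\kappa=\kappa(k,d)$, which is smaller than both $k$ and $d/2$ whenever $k<d$. When $k$ is an integer dividing $d$,

$$\kappa=k\,(1-2^{-d/k}).$$

For a $k$-dimensional set $B$, Theorem 1 replaces $\epsilon_B$ in (1) by $\epsilon_B^{k/\kappa}$, using $O(\epsilon_B^{-k})$ extra backups (times a logarithm for non-integer $k$). It also weakens worst-case density to average density. As a result, when the reachable set is $k$-dimensional, a coarse forward expansion is enough, even if it fails to cover that set (Theorem 3). Theorem 2 gives a matching lower bound for large finite-memory controllers, including the factor $(1-\gamma)^{-2}$, on problems whose beliefs are $k$-dimensional within the horizon.

All of these are rates for fixed $k$ and $d$. The constants in our proofs grow at least exponentially with $d$.

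## 2 An overview of point-based planning

A POMDP has finite sets $S,A,O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $\Omega(o,s',a)$, rewards $R(s,a)$ and a discount $\gamma\in(0,1)$. Write $\bar R=R_{\max}-R_{\min}>0$ and $D=\bar R/(1-\gamma)$. Beliefs are points of the simplex $\Delta$ over $S$.

A finite set $V$ of vectors represents the function $V(b)=\max_{\alpha\in V}\alpha\cdot b$. Its exact backup $HV$ consists of all vectors

$$\alpha(s)=R(s,a)+\gamma\sum_{o,s'}T(s,a,s')\,\Omega(o,s',a)\,\alpha_o(s'),\qquad a\in A,\ \alpha_o\in V.$$

A *point backup* at $b$ returns a member of $HV$ maximizing $\alpha\cdot b$, by choosing each $\alpha_o$ separately. We start from $V_0=\{0\}$, so the optimal $n$-step value is $V_n^*=H^nV_0$. Every vector produced by backups is the value of a conditional plan. Its span, $\max_s\alpha(s)-\min_s\alpha(s)$, is therefore at most $D$.

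Fix a horizon $n$ and a set $\Delta_0$ of starting beliefs. Let $\bar\Delta$ contain the beliefs reachable from $\Delta_0$ in fewer than $n$ steps. With distances measured in $L_1$, the error and the density are

$$\eta_n=\sup_{b\in\Delta_0}|V_n^*(b)-V_n(b)|,\qquad \epsilon_B=\sup_{b\in\bar\Delta}\operatorname{dist}(b,B).$$

The setting of (1) is recovered when $\Delta_0$ is $\Delta$ or the whole reachable set. We also use the *average density*

$$\bar\epsilon_B=\sup_{b_0\in\Delta_0}\,(1-\gamma)\sum_{t<n}\gamma^t\,\mathbb E\operatorname{dist}(b_t,B)\ \le\ \epsilon_B,$$

where $b_0,b_1,\dots$ are the beliefs visited by a fixed optimal $n$-step policy.

Let $\mathcal A$ be an affine subspace of the affine hull of $\Delta$, of dimension $d\ge1$, containing $B$ and $\bar\Delta$. One may always take $d=|S|-1$. A set is *$u$-separated* if its pairwise distances exceed $u$. For $0<k\le d$ and $K\ge1$, call a set *$(k,K)$-thin* if, for every $u\in(0,1]$, its $u$-separated subsets have at most $Ku^{-k}$ points. By a volume argument, every set of beliefs in $\mathcal A$ is $(d,5^d)$-thin.

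Throughout, $C$ and $c$ are positive constants that depend only on $k$ and $d$ and may change from line to line. Logarithms are to base 2.

## 3 Multiscale point-based value iteration

The algorithm lets its tolerance grow with the distance from $B$. We first define the exponent that sets this tolerance, then describe the backup and bound its error.

### 3.1 The rate exponent

For $\lambda\in[0,1]$, let $\operatorname{tent}_\lambda(t)=\min\{t,(\lambda-t)_+\}$. Define

$$F_\sigma(\lambda)=k(1-\lambda)+\sum_{l=1}^d\operatorname{tent}_\lambda(\sigma_l),\qquad \kappa=\max_{\sigma\in[0,1/2]^d}\ \min_{\lambda\in[0,1]}F_\sigma(\lambda),\qquad \rho=\frac k\kappa .$$

**Lemma 1** *Let $\kappa_m=k(1-2^{-m})+(d-mk)2^{-m-1}$.*

*(a) For every integer $m\ge0$ and every $\sigma\ge0$, $\min_{0\le i\le m}F_\sigma(2^{-i})\le\kappa_m$.*

*(b) We have $kd/(k+d)\le\kappa<k$ and $\kappa\le(k+d)/4$. In particular, $0<\rho-1\le k/d$.*

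*(c) If $k$ is an integer, then $\kappa=\kappa_{\lfloor d/k\rfloor}$.*

*(d) Some $\sigma\in[0,1/2]^d$ satisfies $\sum_l\sigma_l=\kappa$ and*

$$\sum_l\min\{\sigma_l,(2\sigma_l-\lambda)_+\}\le k(1-\lambda)\quad\text{for all }\lambda\in[0,1]. \tag{2}$$

**Proof:** (a) Put $w_0=2^{-m}$ and $w_i=2^{i-m-1}$ for $1\le i\le m$, so that $w_0+\dots+w_i=2^{i-m}$. The function $t\mapsto\sum_iw_i\operatorname{tent}_{2^{-i}}(t)$ is piecewise linear, and vanishes at $0$ and on $[1,\infty)$. Its other breakpoints are $2^{-j}$ for $1\le j\le m+1$, where it equals $2^{-j}(w_0+\dots+w_{j-1})=2^{-m-1}$. Hence

$$\sum_iw_iF_\sigma(2^{-i})\le k\left(1-2^{-m}-m2^{-m-1}\right)+d\,2^{-m-1}=\kappa_m .$$

The weights sum to one, which proves (a).

(b) The upper bounds are (a) with $m=\lfloor d/k\rfloor$ and $m=1$. For the lower bound, set every $\sigma_l$ to $t=k/(k+d)$. Then $F_\sigma$ decreases on $[0,t]$, is nondecreasing on $[t,2t]$, and decreases afterwards. It equals $kd/(k+d)$ at both $t$ and $1$.

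(c) The $l$-th term of (2) equals $\sigma_l-\operatorname{tent}_\lambda(\sigma_l)$, so (2) says that $F_\sigma\ge\sum_l\sigma_l$ on $[0,1]$. The same term is the length of $[\sigma_l,2\sigma_l]\cap[\lambda,1]$. For $\sigma_l=2^{-\lceil l/k\rceil}$, these intervals cover almost every point at most $k$ times, so (2) holds. This $\sigma$ sums to $\kappa_{\lfloor d/k\rfloor}$, matching (a).

(d) Take a maximizer $\sigma$. Since $\sum_l\sigma_l=F_\sigma(1)\ge\kappa$, the ratio $t=\kappa/\sum_l\sigma_l$ is at most 1. For $\lambda\le t$,

$$F_{t\sigma}(\lambda)=(1-t)k+tF_\sigma(\lambda/t)\ge\kappa.$$

For $\lambda\ge t$, we have $\operatorname{tent}_\lambda(t\sigma_l)=t\sigma_l$, so again $F_{t\sigma}(\lambda)\ge\kappa$. Thus $t\sigma$ sums to $\kappa$ and satisfies (2). ∎

| $(k,d)$ | Covering: $k$ | Convexity: $d/2$ | This paper: $\kappa$ | $\rho$ |
|---|---|---|---|---|
| (1, 2) | 1 | 1 | 3/4 | 4/3 |
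| (2, 3) | 2 | 3/2 | 5/4 | 8/5 |
| (2, 4) | 2 | 2 | 3/2 | 4/3 |
| (2, 6) | 2 | 3 | 7/4 | 8/7 |

Table 1: Exponents of $1/\varepsilon$ in the number of vectors, and the resulting power $\rho$ of the density.

### 3.2 Multiscale value backup

The algorithm takes $B$, $\mathcal A$, $k$ and a resolution $r\in(0,1/2]$. For $j=1,\dots,J$, where $J=\lfloor\log(1/r)\rfloor$, set

$$\delta_j=2^{-j},\qquad \tau_j=\tfrac14r^{\rho-1}\delta_j,\qquad X_j=\{b\in\Delta\cap\mathcal A:\operatorname{dist}(b,B)\le4\delta_j\}.$$

Consider one iteration, with previous solution $V'$ and target $f=HV'$. At any moment, let $L$ be the maximum of the vectors computed so far in this iteration. Let

$$U(b)=\max\{\beta\cdot b:\ \operatorname{span}(\beta)\le D,\ \ \beta\cdot b'\le f(b')\text{ for each }b'\text{ backed up so far}\}.$$

This is a linear program whose data are already known. Every vector of $HV'$ is feasible for it, so $L\le f\le U$. The iteration has three steps.

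*Step 1.* Back up at every point of $B$, as PBVI does.

*Step 2.* Run phases $j=1,\dots,J$. In phase $j$, while $\max_{X_j}(U-L)>D\tau_j$, back up at a belief attaining that maximum.

*Step 3.* Return all the vectors computed in this iteration.

The function $U-L$ is convex wherever $L$ is linear, so a maximizer lies among the vertices of finitely many polytopes. This search does not access the model, but it can be expensive. Section 5.2 gives a cheaper randomized substitute.

### 3.3 Error bounds

The main task is to count the backups in Step 2. Let $\Lambda=1$ if $k$ is an integer, and $\Lambda=\log(1/r)$ otherwise.

We use John's theorem [John, 1948]: a compact convex set in $\mathbb R^d$ contains a possibly degenerate ellipsoid whose $d$-fold dilate about its center contains the set. For symmetric sets, $\sqrt d$ suffices. We may therefore identify $\mathcal A$ with $\mathbb R^d$ so that the Euclidean norm satisfies

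$$\|b-b'\|_1\le|x-x'|\le\sqrt d\,\|b-b'\|_1.$$

In Lemmas 2–4, values are divided by $D$. A vector of span at most $D$ then becomes an affine function on $\mathbb R^d$ with slope in the unit ball $\mathbb B$.

Let $f$ be any maximum of finitely many affine functions with slopes in $\mathbb B$, and let $f^*$ be its convex conjugate. The quantity

$$g_x(y)=f(x)+f^*(y)-x\cdot y\in[0,\infty]$$

is the error at $x$ of the highest affine minorant of $f$ with slope $y$. It is convex in $y$, and vanishes at some $y_*$. For $\omega>0$, define

$$Y_x=\{y:g_x(y)\le\omega\},\qquad P_x=\{\xi:\ \xi\cdot(y-y')\le\omega/4\text{ for all }y,y'\in Y_x\}.$$

The set $Y_x$ is a compact convex subset of $\mathbb B$. For $\xi\in P_x$, $p\in Y_x$ and any $q$,

$$\xi\cdot(q-p)\le\tfrac14\max\{\omega,g_x(q)\}. \tag{3}$$

Only the case $\omega<g_x(q)<\infty$ needs an argument. With $t=\omega/g_x(q)$, both $(1-t)y_*+tq$ and $(1-t)y_*+tp$ lie in $Y_x$, so $t\,\xi\cdot(q-p)\le\omega/4$.

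For a scale $u\in(0,1]$ and $y\in Y_x$, define the region

$$W_u(x,y)=\left\{\frac{x+\xi}{u}+\frac{y+y'}2:\ y'\in Y_x,\ \xi\in P_x,\ |\xi|\le u\right\}.$$

Let $B_u$ be a maximal $u$-separated subset of $B$. Let $\mu_u$ be the distribution that draws $x'$ uniformly from $B_u$, and then draws a uniform point in the ball of radius $5\sqrt d+2$ about $x'/u$. The next two lemmas show that each region is large at some scale, and that sufficiently different vectors have disjoint regions.

**Lemma 2** *For each phase $j$ there is a set $\mathcal U_j$ of at most $C\Lambda$ scales, independent of $f$, with the following property. If $\omega\in[\tau_j/42,\tau_j]$, $x\in X_j$ and $y\in Y_x$, then for some $u\in\mathcal U_j$ the region $W_u(x,y)$ contains an ellipsoid of $\mu_u$-measure at least $c\,(r\delta_j)^{k/2}/K$.*

**Proof:** Write $\delta=\delta_j$. Let $\phi(e,t)=\max\{e,\min(1,t/e)\}$, with the convention $t/0=\infty$. After a rotation, John's theorem gives

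$$\bar y+E\mathbb B\subseteq Y_x\subseteq\bar y+dE\mathbb B,\qquad E=\operatorname{diag}(e_l),\quad 0\le e_l\le1.$$

Let $E'=\operatorname{diag}(\min\{1,\omega/(ue_l)\})$. Every $\xi\in\frac u{8d}E'\mathbb B$ has $|\xi|\le u$ and $|E\xi|\le\omega/(8d)$, and the latter implies $\xi\in P_x$. So $W_u(x,y)$ contains a translate of $\frac1{8d}(E+E')\mathbb B$.

If $u\ge\delta$, then $x$ is within $L_1$ distance $5u$ of $B_u$. The region lies in $x/u+2\mathbb B$, and hence in one of the at most $Ku^{-k}$ balls defining $\mu_u$. The ellipsoid therefore has measure at least

$$\frac cK\,u^k\prod_l\phi(e_l,\omega/u). \tag{4}$$

Put $\zeta=\delta^\rho$ and $\theta=\omega/\zeta$, so that $(r/\delta)^{\rho-1}/168\le\theta\le1$. With $e_l'=\min(1,e_l/\sqrt\theta)$, checking the two cases of this minimum gives

$$\phi(e_l,\omega/u)\ge\sqrt\theta\,\phi(e_l',\zeta/u).$$

Now write $e'_l=\zeta^{\sigma_l}$ with $\sigma_l\in[0,\infty]$, and $u=\zeta^{1-\lambda}$. Then

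$$u^k\prod_l\phi(e'_l,\zeta/u)=\zeta^{F_\sigma(\lambda)}. \tag{5}$$

Lowering a coordinate $\sigma_l>1/2$ to $1/2$ cannot decrease $F_\sigma$. So some $\lambda$ has $F_\sigma(\lambda)\le\kappa$, which makes (5) at least $\zeta^\kappa=\delta^k$. Since $\phi\le1$, the corresponding $u$ is at least $\delta$.

For integer $k$, Lemma 1(a,c) lets us choose $\lambda$ from at most $d+1$ fixed values. Otherwise, round $u$ up to a power of $1/2$. This loses at most a factor $2^d$ in (5) and leaves at most $1+\log(1/r)$ choices. In both cases, (4) is at least $c\,\theta^{d/2}\delta^k/K$. Finally, $d(\rho-1)\le k$ gives $\theta^{d/2}\ge c\,(r/\delta)^{k/2}$. ∎

**Lemma 3** *Let $\omega\in[\tau_j/42,\tau_j]$. Suppose $x_1,\dots,x_M\in X_j$ and $y_i\in Y_{x_i}$ satisfy $(x_i-x_{i'})\cdot(y_i-y_{i'})>6\omega$ whenever $i\ne i'$. Then $M\le C\Lambda K(r\delta_j)^{-k/2}$.*

**Proof:** By Lemma 2, it suffices to show that for each $u$ the regions $W_u(x_i,y_i)$ are disjoint. Suppose that the first two meet, so

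$$x_1+\xi_1+up_1=x_2+\xi_2+up_2,\qquad p_i=\tfrac12(y_i+y_i')\in Y_{x_i}.$$

For any $q_1\in Y_{x_1}$ and $q_2\in Y_{x_2}$, the definition of $g$ gives

$$(x_2-x_1)\cdot(q_2-q_1)=g_{x_1}(q_2)+g_{x_2}(q_1)-g_{x_1}(q_1)-g_{x_2}(q_2)\ge-2\omega. \tag{6}$$

Let $Q=(x_2-x_1)\cdot(p_2-p_1)$. Applying (6) to $y_1',y_2'$ gives $Q>\frac12(6\omega-2\omega)=2\omega$. Applying it to $p_1,p_2$ shows that $g_{x_1}(p_2)$ and $g_{x_2}(p_1)$ are at most $Q+2\omega$. Thus

$$\begin{aligned}
Q&=(\xi_1-\xi_2)\cdot(p_2-p_1)-u|p_2-p_1|^2&&\text{regions meet}\\
&\le\xi_1\cdot(p_2-p_1)+\xi_2\cdot(p_1-p_2)&&\text{drop the square}\\
&\le\tfrac12(Q+2\omega)&&\text{by (3)}\\
&<Q&&\text{since }Q>2\omega,
\end{aligned}$$

a contradiction. ∎

**Lemma 4** *Step 2 ends after at most $C\Lambda Kr^{-k}$ backups.*

**Proof:** Take any finite initial part of phase $j$, and write $\tau=\tau_j$. At its $i$-th backup, let $x_i$ be the chosen point, $L_i$ and $U_i$ the bounds just beforehand, and $G_i=(U_i-L_i)(x_i)>\tau$. Call the backup *low* if $f(x_i)-L_i(x_i)>\tau/7$, and *high* otherwise.

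For affine functions $\ell_i,\ell_{i'}$ with slopes $y_i,y_{i'}$,

$$(x_i-x_{i'})\cdot(y_i-y_{i'})=(\ell_i-\ell_{i'})(x_i)+(\ell_{i'}-\ell_i)(x_{i'}). \tag{7}$$

For a low backup, let $\ell_i$ be the vector it returns, which is tangent to $f$ at $x_i$. If $i'<i$ are both low, the first term on the right of (7) exceeds $\tau/7$ and the second is nonnegative. Lemma 3 applies with $\omega=\tau/42$.

For a high backup, let $\beta_i$ attain $U_i(x_i)$, and let $\ell_i=\beta_i-G_i$. Since $G_i$ is the largest gap on $X_j$,

$$\ell_i\le U_i-G_i\le L_i\le f\ \text{ on }X_j,\qquad \ell_i(x_i)=L_i(x_i)\ge f(x_i)-\tau/7.$$

Let $\tilde f$ be the maximum of $f$ and all these $\ell_i$. It agrees with $f$ on $X_j$. So the slope of $\ell_i$ belongs to the set $Y_{x_i}$ formed from $\tilde f$ with $\omega=\tau/7$. If $i'<i$ are both high, then

$$\begin{aligned}
(\ell_i-\ell_{i'})(x_i)&\ge L_i(x_i)-L_{i'}(x_i)\ge0&&L\text{ increases}\\
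(\ell_{i'}-\ell_i)(x_{i'})&\ge G_i-\tau/7>6\tau/7&&\beta_i\le f\text{ at }x_{i'}.
\end{aligned}$$

By (7), Lemma 3 applies to $\tilde f$. Phase $j$ therefore makes at most $C\Lambda K(r\delta_j)^{-k/2}$ backups. These bounds form a geometric series in $j$, and $\delta_J\ge r$. ∎

**Theorem 1** *For any $(k,K)$-thin belief set $B$, any $r\in(0,1/2]$ and any horizon $n$, Multiscale PBVI makes at most $|B|+C\Lambda Kr^{-k}$ point backups per iteration, and*

$$\eta_n\le\frac{R_{\max}-R_{\min}}{(1-\gamma)^2}\ \min\left\{\bar\epsilon_B,\ \ r^{\rho-1}\max(r,\bar\epsilon_B)\right\}.$$

*In particular, if $0<\epsilon_B\le1/2$, the choice $r=\epsilon_B$ gives*

$$\eta_n\le\frac{(R_{\max}-R_{\min})\,\epsilon_B^{\,\rho}}{(1-\gamma)^2}.$$

**Proof:** The count is Lemma 4. We next bound the pruning error $HV_{t-1}(b)-V_t(b)$ at any $b\in\Delta\cap\mathcal A=X_1$.

Let $b'$ be a nearest point of $B$, let $\alpha'$ be the vector computed there, and let $\alpha\in HV_{t-1}$ be maximal at $b$. As in [Pineau *et al.*, 2003], the error is at most $(\alpha-\alpha')\cdot(b-b')\le D\operatorname{dist}(b,B)$.

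Now let $j$ be the last phase with $b\in X_j$. The error is also at most $D\tau_j$. Either $j=J$ and $\delta_j<2r$, or $\operatorname{dist}(b,B)>2\delta_j$. In both cases $\delta_j\le2(r+\operatorname{dist}(b,B))$. The pruning error is thus at most

$$\eta_{\rm prune}(b)=D\min\left\{\operatorname{dist}(b,B),\ \tfrac12r^{\rho-1}\big(r+\operatorname{dist}(b,B)\big)\right\}.$$

Every vector is the value of a plan, so $V_n\le V_n^*$. Following the optimal policy from $b_0\in\Delta_0$,

$$\begin{aligned}
(V_n^*-V_n)(b_0)&\le\eta_{\rm prune}(b_0)+(HV_{n-1}^*-HV_{n-1})(b_0)&&\text{pruning bound}\\
&\le\eta_{\rm prune}(b_0)+\gamma\,\mathbb E\,(V_{n-1}^*-V_{n-1})(b_1)&&\text{optimal action}\\
&\le\textstyle\sum_{t<n}\gamma^t\,\mathbb E\,\eta_{\rm prune}(b_t)&&\text{induction}\\
&\le\tfrac D{1-\gamma}\min\left\{\bar\epsilon_B,\tfrac12r^{\rho-1}(r+\bar\epsilon_B)\right\}&&\text{definition of }\bar\epsilon_B.\quad\blacksquare
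\end{aligned}$$

If $\bar\Delta$ is $(k,K)$-thin, take $B$ to be a maximal $r$-separated subset of it. Then $|B|\le Kr^{-k}$ and $\epsilon_B\le r$. Solving for $r$ shows that, for all large $N$, keeping at most $N$ vectors per iteration gives

$$\eta_n\le\frac{C\,\bar R}{(1-\gamma)^2}\left(\frac KN\right)^{1/\kappa}, \tag{8}$$

with $K\log N$ in place of $K$ when $k$ is not an integer.

## 4 A matching lower bound

A *width-$N$ controller* has at most $N$ nodes at each time step. The current node determines the action, and the node and next observation determine the next node. The first node may depend on the starting belief. All these rules may be randomized and may vary with time.

If a planner builds each $V_t$ from at most $N$ members of $HV_{t-1}$, then $V_n$ is the value of such a controller. We show that a controller can be forced to lose new information at every step, and to pay for each loss at all later steps.

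**Theorem 2** *Let $0<k\le d$, $\gamma\ge1/2$ and $n\ge1/(1-\gamma)$. For every $N\ge N_0(k,d,n)$ there are a POMDP with at most $d+1$ states and a set $\Delta_0$ for which $\bar\Delta$ is $(k,5^d)$-thin and the following holds. Every width-$N$ controller falls short of $V_n^*$, at some belief of $\Delta_0$, by at least*

$$\frac{c\,\bar R}{(1-\gamma)^2}\,N^{-1/\kappa}.$$

**Proof:** *The model.* Take $\sigma$ from Lemma 1(d). Discard its zero coordinates, and let $d$ now denote the number remaining, keeping $\kappa$ unchanged. For a small constant $c_1$ chosen below, put

$$\tau=c_1N^{-1/\kappa},\qquad M_l=\lfloor\tau^{-\sigma_l}\rfloor,\qquad h_l=\tau M_l,\qquad w=2n.$$

Then $h_lM_l\le1$. Take $N_0$ large enough that every $M_l\ge nw$.

The hidden state lies in $\{0,\dots,d\}$ and never changes. Observations lie in $\{-w,\dots,w\}^d$ and do not depend on the action. In state $0$, their coordinates are independent with $\Pr(o_l)\propto e^{-h_lo_l/2}$. In state $l$, this distribution is multiplied by $e^{h_lo_l}$. By symmetry, the result is again a distribution.

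For $i\in\mathbb Z^d$, let $b^i\propto(1,e^{h_1i_1},\dots,e^{h_di_d})$. Observing $o$ moves $b^i$ to $b^{i+o}$. Let $\Delta_0=\{b^i:1\le i_l\le M_l\}$. For $n$ steps, the index stays in the grid $\mathcal I=\{i:|i_l|\le2M_l\}$.

There is one action for each $a\in\mathcal I$. With $z_l(a)=(e^{h_la_l}-1)/h_l$, the rewards are

$$R(l,a)=\frac{2z_l(a)}{M_l}\quad(l\ge1),\qquad R(0,a)=-\sum_l\left(\frac{2z_l(a)}{M_l}+\tau z_l(a)^2\right).$$

Since $|z_l(a)|\le2e^2M_l$, we have $\bar R\le C$. The expected reward at $b^i$ is

$$\tau\,b^i(0)\left(|z(i)|^2-|z(i)-z(a)|^2\right), \tag{9}$$

so the optimal action is $a=i$.

*Thinness.* The map from log-odds $(h_li_l)_l$ to beliefs is 1-Lipschitz from $L_\infty$ to $L_1$. Indeed, the $L_1$ norm of its derivative in direction $v$ is the mean absolute deviation of $(0,v_1,\dots,v_d)$ under the belief, which is at most $\|v\|_\infty$.

On $\mathcal I$, the $l$-th log-odds takes at most $5\tau^{-\sigma_l}$ values in an interval of length at most $4\tau^{1-2\sigma_l}$. For $u=\tau^{1-\lambda}$, these values are covered by at most $5\tau^{-\min\{\sigma_l,(2\sigma_l-\lambda)_+\}}$ intervals of length $u$. By (2), a $u$-separated subset of $\bar\Delta$ has at most $5^du^{-k}$ points. For $u<\tau$, the same bound follows from $|\mathcal I|\le5^d\tau^{-\kappa}$.

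*Reduction to tracking.* Draw the starting belief uniformly from $\Delta_0$. By fixing its random choices, we may assume that the controller is deterministic. From here on, observations are drawn from their distribution in state $0$.

Let $I_t$ be the index and $\nu_t$ the node at time $t$. Put

$$Z_t=z(I_t),\qquad \hat Z_t=\mathbb E[Z_t\mid\nu_t],\qquad v_t=\mathbb E|Z_t-\hat Z_t|^2 .$$

By Bayes' rule, the true probability of a history times $b_t(0)$ equals $b_0(0)$ times its probability in state $0$. Also, $b_0(0)\ge1/(1+de)$. The action is a function of $\nu_t$, so by (9) the average loss is at least

$$c\,\tau\sum_{t<n}\gamma^tv_t. \tag{10}$$

Let $\tilde Z_t=\mathbb E[Z_t\mid\nu_{t-1},o_t]$. Since $o_t$ is independent of the past,

$$\tilde Z_{t,l}=\frac{e^{h_lo_{t,l}}(1+h_l\hat Z_{t-1,l})-1}{h_l},\qquad Z_{t,l}-\tilde Z_{t,l}=e^{h_lo_{t,l}}(Z_{t-1,l}-\hat Z_{t-1,l}).$$

The factor $e^{h_lo_{t,l}}$ has mean 1, and hence second moment at least 1. Because $\nu_t$ is a function of $(\nu_{t-1},o_t)$, orthogonality gives

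$$v_t\ge v_{t-1}+\mathbb E|\tilde Z_t-\hat Z_t|^2. \tag{11}$$

*The loss at each step.* Suppose $v_{t-1}\le n$. By Markov's inequality, the event $\mathcal G=\{|Z_{t-1}-\hat Z_{t-1}|\le w\}$ has probability at least $3/4$.

We have $1+h_l\hat Z_{t-1,l}\in[e^{-2},e^2]$ and $h_lw\le1$. As a function of $o_{t,l}$, therefore, $\tilde Z_{t,l}$ has derivative in $[e^{-3},e^3]$, and it equals $\hat Z_{t-1,l}$ at zero.

Put $c_0=e^{-3}/3$ and fix a point $p$. The event $\mathcal G\cap\{|\tilde Z_t-p|\le c_0\}$ requires two things.

- First, $|Z_{t-1}-p|\le Cw$. Consecutive values of $z_l$ differ by at least $e^{-2}$, so at most $Cw^d$ indices qualify. Each has probability at most $1/\prod_lM_l$, because $I_0$ is uniform and independent of the observations.
- Second, given the past, $o_t$ must take one particular value, since distinct observations give values of $\tilde Z_t$ more than $2c_0$ apart. Each observation has probability at most $Cw^{-d}$.

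The event thus has probability at most $C/\prod_lM_l\le Cc_1^\kappa/N$. Choose $c_1$ to make this at most $1/(4N)$. A union bound over the at most $N$ values of $\hat Z_t$ gives

$$\Pr\big(|\tilde Z_t-\hat Z_t|>c_0\big)\ge\tfrac12.$$

So (11) yields $v_t\ge v_{t-1}+c_0^2/2$. If instead $v_{t-1}>n$, then $v_t>n$. By induction, $v_t\ge c_0^2t/2$ for all $t<n$.

Finally, $\gamma^t\ge1/4$ for $t\le1/(1-\gamma)$, so $\sum_{t<n}t\gamma^t\ge1/(16(1-\gamma)^2)$. Substituting in (10), and using $\bar R\le C$, proves the theorem. ∎

The POMDP in this proof depends on $N$ and $n$, and its thinness is asserted only within the horizon. That is the hypothesis of (8), so the two bounds apply to the same class of problems.

## 5 Additional results

### 5.1 Belief set expansion

Forward expansion does not guarantee a small $\epsilon_B$, because nearby beliefs can have distant successors. It does control the average density, which is all that Theorem 1 needs.

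Let $r'=(1-\gamma)r/4$ and start from $B=\{b_0\}$. For each point of $B$ in turn, including new ones, compute all its successors. Add any successor whose distance from the current $B$ exceeds $r'$.

**Theorem 3** *Suppose the beliefs reachable from $b_0$ form a $(k,K)$-thin subset of $\mathcal A$. The expansion stops with $|B|\le K(r')^{-k}$, and Multiscale PBVI on this set satisfies, for every $n$,*

$$V_n^*(b_0)-V_n(b_0)\le\frac{\bar R\,r^\rho}{(1-\gamma)^2}.$$

**Proof:** The set $B$ is reachable and $r'$-separated, so it is thin and has the stated size. Define

$$\psi(v)=\min\{\|v-\theta b'\|_1:\ b'\in B,\ \theta\ge0\}.$$

This function is positively homogeneous and 1-Lipschitz. For a belief $b$ with minimizer $(\theta,b')$, we have $|1-\theta|\le\psi(b)\le1$. Hence $\theta\le2$ and $\operatorname{dist}(b,B)\le2\psi(b)$.

Fix an action, and let $\mathcal M_o$ be the unnormalized belief update for observation $o$. These linear maps satisfy $\sum_o\|\mathcal M_ov\|_1\le\|v\|_1$. The expected value of $\psi$ at the next belief is

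$$\begin{aligned}
\textstyle\sum_o\psi(\mathcal M_ob)&\le\textstyle\sum_o\|\mathcal M_o(b-\theta b')\|_1+\theta\sum_o\psi(\mathcal M_ob')&&\text{properties of }\psi\\
&\le\psi(b)+2r'&&\text{successors of }b'\text{ are near }B.
\end{aligned}$$

Since $\psi(b_0)=0$, every policy has $\mathbb E\operatorname{dist}(b_t,B)\le4tr'$. With $\Delta_0=\{b_0\}$, this gives $\bar\epsilon_B\le4r'/(1-\gamma)=r$. Apply Theorem 1. ∎

Hold all other parameters fixed, and take $r$ of order $\varepsilon^{1/\rho}$ and $n$ of order $\log(1/\varepsilon)$. An $\varepsilon$-optimal plan at $b_0$ is then found with $O(\varepsilon^{-\kappa}\log^2(1/\varepsilon))$ belief updates and point backups in total. An $\varepsilon$-cover of the reachable set can need order $\varepsilon^{-k}$ points.

### 5.2 Cheaper point selection

A point backup is defined at any vector of $\mathcal A$, even one with negative entries. Allowing such vectors removes the search from Step 2. We use two standard results.

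- For a class of VC dimension $v$, a sample of size $O((v\log(2/\pi)+\log(1/\pi'))/\pi)$ meets every member of measure at least $\pi$, with probability at least $1-\pi'$ [Blumer *et al.*, 1989]. Ellipsoids have $v=O(d^2)$.
- The ellipsoid method (bisection if $d=1$) takes any convex function of oscillation at most 3 on a ball, and queries an $\omega$-minimizer within $O(d^2\log(3/\omega))$ subgradient queries [Bubeck, 2015].

**Theorem 4** *Let $B$ be $(k,K)$-thin, and suppose the coordinates and sets $B_u$ of Section 3.3 are given. Step 2 can be replaced by $CKr^{-k}\log^4(K/r)$ backups at vectors of $\mathcal A$, with $C|S|$ further real-arithmetic operations per backup. With probability at least $1-r$, the error bound of Theorem 1 then holds for all horizons at once.*

**Proof:** For each $j$ and each $u\in\mathcal U_j$, draw $CKr^{-k}\log(K/r)$ points $z$ from $\mu_u$, once for all iterations. There are at most $C\log^2(1/r)$ pairs $(j,u)$. With probability at least $1-r$, each sample meets every ellipsoid of $\mu_u$-measure at least $cr^k/K$.

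In each iteration, divide values by $D$ and set $\omega=\tau_j/3$. For each sampled $z$, run the ellipsoid method on

$$\Phi_f(v)=f(v)+|v-uz|^2/(2u)$$

over the ball $uz+u\mathbb B$, where its oscillation is at most 3. This takes $C\log(1/r)$ queries, each a point backup. Keep all the returned vectors.

Let $L$ be the maximum of the vectors from one run. That run is also a valid run on $\Phi_L$, whose global minimum lies in the same ball. Hence $\min\Phi_L\ge\min\Phi_f-\omega$. The optimality condition for $\Phi_L$ supplies an affine $\ell\le L$, of slope $q$, with

$$\ell(uz)-u|q|^2/2=\min\Phi_L.$$

Now fix $x\in X_j$. By Lemma 2, some run has $uz=x+\xi+up$ with $\xi\in P_x$ and $p\in Y_x$. Let $\ell'$ be the highest affine minorant of $f$ with slope $p$. Since $\min\Phi_f\ge\ell'(uz)-u|p|^2/2$, substituting for $uz$ gives

$$\ell(x)\ge\ell'(x)-\omega-\xi\cdot(q-p)+\tfrac u2|q-p|^2.$$

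Put $G=f(x)-\ell(x)$, and note that $g_x(q)\le G$. By (3), $G\le2\omega+\frac14\max\{\omega,G\}$, so $G\le3\omega=\tau_j$. This pruning bound on $X_j$ is the only property of Step 2 used for the error bound in Theorem 1. ∎

When $|B|$ is of order $Kr^{-k}$, an iteration therefore costs the same as a PBVI iteration on $B$, up to constant and logarithmic factors.

## 6 Related work

The bound (1) is due to Pineau *et al.* [2003]. Their journal version retains it and adds error-driven point selection [Pineau *et al.*, 2006]. Smith and Simmons [2005] weight the spacing of $B$ by depth, obtain a bound linear in that spacing, and ask for an analysis based on discounted occupancy. Theorem 1 has that form for the occupancy of an optimal policy. The one-sided recursion in its proof is standard [Munos, 2007].

Hsu *et al.* [2007] and Zhang *et al.* [2014] bound planning effort by covering numbers at a radius proportional to the target error. Our expansion is of the same kind as theirs, but stops at radius of order $\varepsilon^{1/\rho}$. The comparison concerns numbers of points and backups. We do not claim a running-time advantage over every implementation of those methods.

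The exponent $d/2$ comes from the approximation of convex bodies [Dudley, 1974; Bronshtein and Ivanov, 1975], and Gaubert *et al.* [2011] study it for value functions. So the rate in $N$ at $k=d$ is classical. Lemmas 2 and 3 build on the idea that a region which is small in the primal space is large in the dual, and that one can pack or sample in both [Arya *et al.*, 2012; Naszódi *et al.*, 2020]. We apply that idea at several scales, using the parametrization $x/u+y$ of Minty [1962].

Refining at the largest gap is the principle behind linear support [Cheng, 1988], sandwich algorithms [Rote, 1992] and Kamenev's adaptive approximation methods [Kamenev, 1993]. Step 2 is an instance of it.

Kutay *et al.* [2026] give information-theoretic lower bounds for finite-memory POMDP control, based on decisions that the memory cannot resolve. Theorem 2 instead tracks how rounding losses accumulate. In this it resembles memory lower bounds for approximate counting [Braverman *et al.*, 2020].

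## 7 Conclusion

For thin belief sets, Multiscale PBVI makes the error of point-based planning superlinear in the density, and needs that density only on average. When the beliefs reachable within the horizon are thin, its worst-case error for long horizons and large $N$ matches that of the best width-$N$ controller in both $N$ and the discount, up to a logarithm for non-integer $k$.

The constants remain an obstacle. They grow quickly with $d$, while for integer $k$ the gain $\rho-1$ decays exponentially in $d/k$. Theorem 2 shows that this decay cannot be avoided. We have run no experiments, and whether the extra backups pay off on benchmark problems is untested.
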